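\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Deciding self-boundedness of convex vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex vector optimization problem is self-bounded if its upper image is a proper subset of the objective space and lies in a translate of its own recession cone. This property determines whether the recession cone can serve as a new ordering cone that makes the problem bounded. We ask how hard it is to recognize. For convex polynomial problems with a polyhedral ordering cone, boundedness can be decided in polynomial time. We show that self-boundedness is coNP-complete, already for three linear objectives, linear constraints and the single constraint $s^2\le u$. With linear constraints only, it is coNP-complete for four objectives, one of which is a square. Both thresholds are sharp: with one objective fewer, polynomial time suffices. We also show that a problem of this class is self-bounded exactly when its upper image is proper and is the sum of its recession cone and the image of a compact feasible set. For semidefinite problems, self-boundedness is complete for the universal theory of the reals.
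\end{abstract}

\section{Introduction}\label{sect:intro}

In vector optimization, several objectives are minimized with respect to the order given by a cone. Set-oriented solution concepts \cite{Loehne11} ask for a description of the \emph{upper image}, whose boundary carries the Pareto frontier. For a convex vector optimization problem (CVOP), this description is usually a polyhedral approximation.

What can be achieved depends on the behavior of the upper image at infinity. Ulus \cite{Ulus18} introduced \emph{self-bounded} problems, which become bounded once the ordering cone is replaced by the recession cone of the upper image. She showed that a proper upper image without this property has infinite Hausdorff distance from every polyhedral outer approximation. The algorithm of \cite{WURKH22} therefore works with an enlarged cone. In convex geometry, sets contained in a compact set plus their recession cone are called \emph{hyperbolic}, and sets equal to such a sum are called \emph{Motzkin decomposable}. D\"orfler and L\"ohne \cite{DL24} study an intermediate class, the approximately Motzkin decomposable sets. They show that it coincides with the hyperbolic sets when the recession cone is polyhedral.

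Kov\'a\v{c}ov\'a and Ulus \cite{KU24} compute the recession cone through the set $W$ of weights whose weighted sum scalarization is bounded. They treat linear, convex quadratic and semidefinite problems. Whether the computed cone can be used without enlarging it depends on self-boundedness, and they remark that this property is difficult to check. A linear problem with a proper upper image is always self-bounded. For the other two classes, we are not aware of any result on how difficult the check is.

In this paper, we answer this question. For convex quadratic problems with a polyhedral ordering cone, the answer depends on the number $q$ of objectives as shown in Table~\ref{tab}. The upper bounds in the table hold for convex polynomials of any degree and need no constraint qualification. For semidefinite problems, with $q$ part of the input, self-boundedness is $\forall\R$-complete.

\begin{table}[ht]
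\centering
\begin{tabular}{l|cccc}
Constraints & $q\le2$ & $q=3$ & fixed $q\ge4$ & $q$ in the input\\ \hline
none & P & P & P & coNP-complete\\
linear & P & P & coNP-complete & coNP-complete\\
convex quadratic & P & coNP-complete & coNP-complete & coNP-complete
\end{tabular}
\caption{The complexity of self-boundedness (Theorems~\ref{thm:upper} and~\ref{thm:hard}).}\label{tab}
\end{table}

We also prove a structural result. For convex polynomial problems, a hyperbolic upper image is Motzkin decomposable exactly, and not only approximately as in \cite{DL24}. Consequently, one ball contains an optimal solution of every bounded weighted sum scalarization. Our results conflict with the boundedness claims for quadratic problems in \cite[Section 5.3]{KU24}. We give counterexamples to these claims, and to a closedness criterion from \cite{Ulus18}. Statement numbers for these two papers refer to their arXiv versions.

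Several of our tools come from scalar optimization. Boundedness of a single convex quadratic or polynomial program can be tested by a sequence of linear programs \cite{CO95,Obu06}, and the underlying elimination of constraints is familiar from Frank--Wolfe type theorems \cite{BK02,LZ99}. On the side of hardness, the closest results we know concern containment of polytopes and their projections \cite{FO85,Kellner15}, where the dimension grows, and parametric linear programming \cite{DS19}. As in the latter, we encode exponentially many choices in a low-dimensional object. We use a cube all of whose vertices survive a planar projection, an idea due to Goldfarb (see \cite{AZ99}), and build it by repeated reflections in the manner of \cite{KP11}.

Section~\ref{sect:prelim} collects notation and known facts, and Section~\ref{sect:problem} states the decision problem. Section~\ref{sect:structure} characterizes self-bounded polynomial problems. Section~\ref{sect:complexity} contains the complexity results, and Section~\ref{sect:examples} the counterexamples.

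\section{Preliminaries}\label{sect:prelim}

We use the Euclidean norm, which for matrices is the Frobenius norm, and write $B_R$ for the closed ball of radius $R$ around the origin. For a set $A$, the symbols $\cl A$, $\Int A$, $\ri A$ and $\cone A$ stand for its closure, interior, relative interior and convex conic hull, with $\cone\emptyset=\{0\}$. Its dual cone is $A^+=\{w\mid w^\T a\ge0\ \forall a\in A\}$, and its recession cone is $A_\infty$. The support of a vector $\lambda$ is $\supp\lambda=\{i\mid\lambda_i\ne0\}$. The space $S^d$ of symmetric $d\times d$ matrices carries the trace inner product, and $S^d_+$ is its positive semidefinite cone.

For a polynomial $g$ on $\R^n$, define the subspaces
$$V(g):=\{d\in\R^n\mid\nabla^2g(x)d=0\ \ \forall x\in\R^n\},\qquad L(g):=V(g)^\perp .$$
Both are obtained from the coefficients of $g$ by linear algebra. If $g$ is quadratic, then $L(g)$ is the range of its Hessian. In general,
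\begin{equation}\label{eq:affine}
g(x+td)=g(x)+t\,\nabla g(0)^\T d\qquad\text{for } d\in V(g),\ x\in\R^n,\ t\in\R.
\end{equation}
The following properties are standard; compare \cite{BK02}.

\begin{lemma}\label{lem:poly}
Let $g$ and $g'$ be convex polynomials on $\R^n$.
\begin{enumerate}[(a)]
\item If $g$ is bounded above on a ray with direction $d$, then $d\in V(g)$ and $\nabla g(0)^\T d\le0$.
\item $L(g+g')=L(g)+L(g')$.
\item $g$ is bounded below on $\R^n$ if and only if $\nabla g(0)\in L(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The limit $\gamma=\lim_{t\to\infty}(g(x+td)-g(x))/t$ is independent of $x$ by \cite[Theorem 8.5]{Rock70}, and $\gamma\le0$ by assumption. A convex univariate polynomial of degree at least two grows superlinearly. Hence $t\mapsto g(x+td)$ is affine, and $\nabla g(x)^\T d=\gamma$ for all $x$.

(b) The kernel of a sum of positive semidefinite matrices is the intersection of their kernels, so $V(g+g')=V(g)\cap V(g')$.

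(c) Necessity follows from \eqref{eq:affine}. If $\nabla g(0)\in L(g)$, then $g$ is constant along $V(g)$. By (a), the closed convex set $\{x\in L(g)\mid g(x)\le g(0)\}$ contains no ray. It is therefore compact, and $g$ attains its minimum.
\end{proof}

Complexity statements refer to the bit model, with polynomials given as lists of monomials with rational coefficients. We use that linear programs are solvable in polynomial time, and that the extreme rays of a pointed cone given by rational linear inequalities have generators of polynomial size \cite{Schrijver86}. The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. The class $\forall\R$ consists of their complements and contains coNP. We need two facts.
\begin{enumerate}
\item[(R1)] It is $\exists\R$-complete to decide whether finitely many integer polynomials of degree at most two have a common zero in $B_1$ \cite[Lemma 3.9]{Schaefer13}.
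\item[(R2)] There is a polynomial $\pi$ with the following property. If $T\subseteq\R$ is defined by an existential formula of length $\ell$ in polynomials of degree at most two, then $T$ is unbounded above if and only if it contains a number larger than $2^{2^{\pi(\ell)}}$.
\end{enumerate}
For (R2), quantifier elimination \cite[Theorem 14.16]{BPR06} describes $T$ by univariate integer polynomials whose coefficients have at most $2^{\ell^{O(1)}}$ bits. Cauchy's bound on their roots gives the claim.

\section{Problem description}\label{sect:problem}

We consider the problem
\begin{equation}\tag{P}\label{P}
\text{minimize } f(x)\quad\text{with respect to }\le_C\quad\text{subject to } x\in\X .
\end{equation}
Here $C\subseteq\R^q$ is a closed, pointed, convex cone with nonempty interior, and $\X\subseteq\R^n$ is nonempty, closed and convex. The objective $f:\R^n\to\R^q$ is $C$-convex, that is, $w^\T f$ is convex for every $w\in C^+$. We fix $c\in\Int C$. The upper image is $\P:=\cl(f(\X)+C)$.

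\begin{definition}[\cite{Ulus18}]
Problem \eqref{P} is \emph{bounded} if $\P\subseteq\{\hat p\}+C$ for some $\hat p\in\R^q$. It is \emph{self-bounded} if $\P\ne\R^q$ and $\P\subseteq\{\hat p\}+\P_\infty$ for some $\hat p\in\R^q$.
\end{definition}

The value of the weighted sum scalarization and the set of weights for which it is finite are
$$\varphi(w):=\inf_{x\in\X}w^\T f(x),\qquad W:=\{w\in C^+\mid\varphi(w)>-\infty\}.$$
The set $W$ is a convex cone, namely the negative of the barrier cone of $\P$. Hence $\P_\infty^+=\cl W$; see \cite[Corollary 14.2.1]{Rock70} and \cite[Proposition 4.12]{Ulus18}. In particular, $\P\ne\R^q$ if and only if $W\ne\{0\}$. The next proposition is the usual description of hyperbolic sets by their support functions.

\begin{proposition}\label{prop:basic}
Suppose that $W\ne\{0\}$.
\begin{enumerate}[(a)]
\item Problem \eqref{P} is self-bounded if and only if $\varphi$ is bounded below on $W\cap B_1$. In this case, $W$ is closed.
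\item If $\cl W=\cone\{w^1,\dots,w^r\}$, then \eqref{P} is self-bounded if and only if $w^1,\dots,w^r\in W$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\P\subseteq\{\hat p\}+\P_\infty$, then $\varphi(w)\ge w^\T\hat p$ for all $w\in\P_\infty^+=\cl W$. This gives closedness of $W$ and necessity in both parts.

For sufficiency, note that $w^\T c\ge\kappa\norm w$ on $C^+$ for some $\kappa>0$. Thus there is $\tau$ such that $\varphi(w)\ge-\tau w^\T c$ for all $w\in W$ in case (a), and for $w=w^1,\dots,w^r$ in case (b). In either case, every $y\in\P$ satisfies $y+\tau c\in(\cl W)^+=\P_\infty$.
\end{proof}

We study two classes of problems. In both, the ordering cone is given as
$$C=\{y\in\R^q\mid z_i^\T y\ge0,\ i=1,\dots,k\}$$
with nonzero vectors $z_i$, so that $C^+=\cone\{z_1,\dots,z_k\}$. In a \emph{polynomial problem}, $f$ is a polynomial map and
$$\X=\{x\mid h_j(x)\le0,\ j=1,\dots,m\}$$
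with convex polynomials $h_j$. The problem is \emph{quadratic} if all degrees are at most two. In a \emph{semidefinite problem}, $f(x)=A^\T x$ and
$$\X=\{x\mid F_0+x_1F_1+\dots+x_nF_n\preceq0\},$$
and we assume, as in \cite{KU24}, that the matrix inequality is strictly feasible.

Our task is to decide from rational data whether the problem is self-bounded. Convexity and (strict) feasibility are promised, so an algorithm need not verify them. They are evident for all instances produced by our reductions.

\section{Characterizing self-boundedness via $W$}\label{sect:structure}

In this section, \eqref{P} is a polynomial problem. We begin with two lemmas on scalar systems. They are variants of known results \cite{BK02,CO95,LZ99,Obu06}, and we prove them in the form needed here. The first one shows that, for polynomial problems, the description of $W$ by dual feasibility in \cite[Theorem 4.3]{KU24} needs no constraint qualification.

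\begin{lemma}\label{lem:dual}
A weight $w\in C^+$ belongs to $W$ if and only if $w^\T f+\sum_j\nu_jh_j$ is bounded below on $\R^n$ for some $\nu\in\R^m_+$. For rational data and rational $w$, this can be decided in polynomial time.
\end{lemma}

\begin{proof}
Sufficiency is weak duality. For the rest, put $h_0:=w^\T f$ and start with $J=\{0,1,\dots,m\}$. We maintain that the infimum of $h_0$ subject to $h_j\le0$, $j\in J\setminus\{0\}$, equals $\varphi(w)$. Let
$$V:=\bigcap_{j\in J}V(h_j),\qquad D:=\{d\in V\mid\nabla h_j(0)^\T d\le0\ \ \forall j\in J\}.$$

If $\nabla h_0(0)^\T d<0$ for some $d\in D$, then $w\notin W$ by \eqref{eq:affine}, and we stop.

Otherwise, suppose that $\nabla h_j(0)^\T d<0$ for some $d\in D$ and some $j\in J\setminus\{0\}$. Moving far enough along $d$ makes the $j$th constraint hold without increasing any $h_i$, $i\in J$. We may therefore delete $j$ from $J$ and repeat.

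In the remaining case, all the forms $\nabla h_j(0)^\T d$, $j\in J$, vanish on $D$. Stiemke's theorem of the alternative, applied on $V$, gives numbers $\nu_j>0$, $j\in J$, with $\nu_0=1$ and
$$\sum_{j\in J}\nu_j\nabla h_j(0)\in V^\perp=\sum_{j\in J}L(h_j).$$
By Lemma~\ref{lem:poly}(b) and (c), $\sum_{j\in J}\nu_jh_j$ is bounded below, and so $w\in W$.

There are at most $m+1$ rounds. Each consists of at most $m+1$ linear programs formed from the original data.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $g=(g_1,\dots,g_s)$ consist of convex polynomials. For every $\rho\ge0$ there is $R$ such that, whenever $b\in B_\rho$ and the system $g(x)\le b$ is solvable, it has a solution in $B_R$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Let $D$ be the set of $d\in\bigcap_iV(g_i)$ with $\nabla g_i(0)^\T d\le0$ for all $i$.

Suppose that $\nabla g_j(0)^\T d=-1$ for some $j$ and some $d\in D$. By induction, the system without its $j$th inequality has a solution $x'\in B_{R'}$, where $R'$ is independent of $b$. By \eqref{eq:affine}, $x'+td$ solves the whole system for $t=\rho+\max_{B_{R'}}|g_j|$.

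Otherwise, $D$ is a subspace along which all $g_i$ are constant. A solvable system then has a solution in
$$\{x\in D^\perp\mid g_i(x)\le\rho,\ i=1,\dots,s\}.$$
By Lemma~\ref{lem:poly}(a), this closed convex set contains no ray, so it is bounded.
\end{proof}

Next, we treat objectives and constraints alike. Put $N:=k+m$ and
$$g:=(z_1^\T f,\dots,z_k^\T f,h_1,\dots,h_m),\qquad Z:=(z_1,\dots,z_k,0,\dots,0)\in\R^{q\times N}.$$
Let $a_i:=\nabla g_i(0)$. For $I\subseteq\{1,\dots,N\}$, let $L_I:=\sum_{i\in I}L(g_i)$. Lemmas~\ref{lem:poly} and~\ref{lem:dual} give
\begin{equation}\label{eq:W}
W=ZM,\qquad M:=\Big\{\lambda\in\R^N_+\;\Big|\;\sum_i\lambda_ia_i\in L_{\supp\lambda}\Big\}.
\end{equation}
The set $M$ need not be closed, because the subspace depends on the support of $\lambda$. Fixing the subspace gives the polyhedral cones
$$M_I:=\Big\{\lambda\in\R^N_+\;\Big|\;\supp\lambda\subseteq I,\ \sum_i\lambda_ia_i\in L_I\Big\}.$$
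The right choice of $I$ is found by an iteration in the spirit of facial reduction \cite{BW81}.

\begin{proposition}\label{prop:cone}
There is an index set $I^*$ such that $\P_\infty^+=ZM_{I^*}$. In particular, $\P_\infty$ is polyhedral. For rational data, $I^*$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $I_0:=\{1,\dots,N\}$, and let $I_{t+1}$ be the union of the supports of the elements of $M_{I_t}$. Each step takes at most $N$ linear programs. The sets decrease, so they reach a fixed set $I^*$ after at most $N$ steps.

If all elements of $M$ have their support in $I_t$, then $M\subseteq M_{I_t}$, and hence they all have their support in $I_{t+1}$. By induction, $M\subseteq M_{I^*}$. Since $I^*$ is fixed, the convex cone $M_{I^*}$ contains a vector $\lambda^\circ$ with support $I^*$. For $\lambda\in M_{I^*}$ and $\varepsilon>0$, the vector $\lambda+\varepsilon\lambda^\circ\in M_{I^*}$ also has support $I^*$, so it lies in $M$. Thus $W\subseteq ZM_{I^*}\subseteq\cl W$. The middle set is polyhedral and therefore closed.
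\end{proof}

Although $\cl W$ is polyhedral, it cannot be identified with $W$. The next proposition describes exactly which sets $W$ occur.

\begin{proposition}\label{prop:universal}
A convex cone $K$ with $0\in K\subseteq C^+$ is the set $W$ of a polynomial problem if and only if it is a finite union of relative interiors of polyhedral cones. In this case, the problem can be chosen quadratic, with a linear objective.
\end{proposition}

\begin{proof}
The set $M$ is the union of the sets $\{\lambda\in M_I\mid\supp\lambda=I\}$. Each nonempty one equals $\ri M_I$, and $Z(\ri M_I)=\ri(ZM_I)$. This proves necessity.

Conversely, let $K=\bigcup_l\ri K_l$ with $K_l=\cone\{w_{l1},\dots,w_{lr_l}\}$. Minimize $y\in\R^q$ subject to
$$u_{lj}^2-\sum_{i=1}^{r_l}u_{li}\le w_{lj}^\T y\qquad\text{for all } l,j.$$
The Lagrangian with multipliers $\nu_{lj}\ge0$ is bounded below in $y$ exactly when $w=\sum_{l,j}\nu_{lj}w_{lj}$. It is bounded below in $u$ exactly when, for each $l$, the numbers $\nu_{lj}$ are all zero or all positive. Lemma~\ref{lem:dual} gives $W=\sum_l(\{0\}\cup\ri K_l)=K$.
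\end{proof}

We can now characterize the self-bounded problems.

\begin{theorem}\label{thm:structure}
For a polynomial problem with $\P\ne\R^q$, the following are equivalent.
\begin{enumerate}[(a)]
\item The problem is self-bounded.
\item $W$ is closed.
\item $\P=f(\X\cap B_R)+\P_\infty$ for some $R$.
\item There is $R$ such that, for every $w\in W$, the function $w^\T f$ attains its minimum over $\X$ at a point of $B_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (a) and (b) are equivalent by Propositions~\ref{prop:basic} and~\ref{prop:cone}. Since $W\subseteq\P_\infty^+$ and $\X\cap B_R$ is compact, (c) implies (d). By Proposition~\ref{prop:basic}(a), (d) implies (a). It remains to derive (c) from (a).

We have
$$f(\X)+C=\{y\mid\exists x:\ g(x)\le Z^\T y\}.$$
By Lemma~\ref{lem:lift}, bounded sets of such $y$ admit bounded choices of $x$. Hence this set is closed and equals $\P$, and
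\begin{equation}\label{eq:local}
\text{for every $\rho$ there is $R$ with }\ \P\cap B_\rho\subseteq f(\X\cap B_R)+C.
\end{equation}
Write $\P_\infty=\cone\{d_1,\dots,d_r\}$ with unit vectors $d_j$, and put $K_J:=\cone\{d_j\mid j\in J\}$. We claim that for every $J\subseteq\{1,\dots,r\}$ and every $\rho$ there is $\rho'$ with
\begin{equation}\label{eq:claim}
\P\cap(B_\rho+K_J)\subseteq(\P\cap B_{\rho'})+K_J.
\end{equation}

We use induction on $|J|$. The case $J=\emptyset$ is trivial. Let $y=b+\sum_{j\in J}\alpha_jd_j\in\P$ with $b\in B_\rho$ and $\alpha\ge0$. The convex polynomial system
$$g(x)-Z^\T\sum_{j\in J}\beta_jd_j\le Z^\T b$$
in the variables $(x,\beta)$ has a solution with $\beta=\alpha$. By Lemma~\ref{lem:lift}, it has a solution $(x,\beta)$ of norm at most $R_1$, where $R_1$ depends on $J$ and $\rho$ but not on $y$. Then
$$y':=b+\sum_{j\in J}\beta_jd_j\in\P\cap B_{\rho+rR_1}.$$
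If $\alpha_j\ge R_1$ for all $j\in J$, then $y-y'\in K_J$, as required. If $\alpha_j<R_1$ for some $j$, then $y\in B_{\rho+R_1}+K_{J\setminus\{j\}}$, and the induction hypothesis applies. The largest of these finitely many radii serves as $\rho'$.

Under (a), we have $\P\subseteq B_{\norm{\hat p}}+\P_\infty$. Now \eqref{eq:claim} with $J=\{1,\dots,r\}$, together with \eqref{eq:local} and $C\subseteq\P_\infty$, gives $\P\subseteq f(\X\cap B_R)+\P_\infty$ for some $R$. The opposite inclusion always holds.
\end{proof}

\begin{remark}
By (c) and Proposition~\ref{prop:cone}, the upper image of a self-bounded polynomial problem is a limit of polyhedra in the Hausdorff distance. Conversely, a set at finite Hausdorff distance from a polyhedron has the same barrier cone as that polyhedron, so (b) holds. Table~\ref{tab} therefore also gives the complexity of deciding whether a proper upper image can be approximated by polyhedra at all.
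\end{remark}

\section{Complexity for special cases}\label{sect:complexity}

For polynomial problems, self-boundedness amounts to testing each extreme ray of $\P_\infty^+$ for membership in $W$. A single test is cheap, but there may be exponentially many rays, even for $q=3$. We first identify cases in which few tests are enough, and then show that the remaining cases of Table~\ref{tab} are hard. Semidefinite problems are treated last.

\subsection{Convex polynomial problems}

\begin{theorem}\label{thm:upper}
For polynomial problems, boundedness is decidable in polynomial time, and self-boundedness is in coNP. Self-boundedness is decidable in polynomial time in each of the following cases.
\begin{enumerate}[(a)]
\item $q\le2$.
\item $q=3$ and all constraints are linear.
\item $\min\{n,q+m\}$ is bounded by a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
The problem is bounded if and only if $z_1,\dots,z_k\in W$; for sufficiency, take $\hat p=-\tau c$ with $\tau$ large. This condition is checked by Lemma~\ref{lem:dual}.

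For self-boundedness, compute $I^*$. Since $z_i^\T c>0$ for all $i$, we have $W=\{0\}$ exactly when $I^*\cap\{1,\dots,k\}=\emptyset$. In that case the answer is negative, so assume $W\ne\{0\}$. By Proposition~\ref{prop:basic}(b), the problem fails to be self-bounded if and only if $Z\lambda\notin W$ for a generator $\lambda$ of some extreme ray of $M_{I^*}$. Such a generator can be chosen of polynomial size. The conditions $\lambda\in M_{I^*}$ and $Z\lambda\notin W$ can be verified in polynomial time, and they imply that $W$ is not closed. This proves membership in coNP.

For (a) and (b), fix $i,j\le k$. The set
$$\{\theta\in[0,1]\mid\theta z_i+(1-\theta)z_j\in ZM_{I^*}\}$$
is empty or a closed interval, whose endpoints are found by two linear programs. Since $W$ is a convex cone, testing the two corresponding weights decides whether
\begin{equation}\label{eq:pairs}
\cl W\cap\cone\{z_i,z_j\}\subseteq W.
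\end{equation}
If $q\le2$, the cones $\cone\{z_i,z_j\}$ cover $C^+$. Hence $W$ is closed if and only if \eqref{eq:pairs} holds for all $i,j$, which proves (a).

If $q=3$, these cones cover the boundary of $C^+$. For (b), it is thus enough to show that $\cl W\cap\Int C^+\subseteq W$ when the constraints are linear. Let $w=Z\lambda\in\Int C^+$ with $\lambda\in M_{I^*}$. Write $w=\sum_{i\le k}\mu_iz_i$ with all $\mu_i>0$, and let $\lambda'$ arise from $\lambda$ by replacing its first $k$ entries with $\mu$. Then $\sum_i\lambda_i'g_i=\sum_i\lambda_ig_i$. Since $L(h_j)=\{0\}$ for all $j$,
$$\sum_i\lambda'_ia_i=\sum_i\lambda_ia_i\in L_{I^*}\subseteq L_{\{1,\dots,k\}}\subseteq L_{\supp\lambda'}.$$
So $\lambda'\in M$ and $w=Z\lambda'\in W$.

For (c), the vectors $a_i$ span a space of dimension at most $p:=\min\{n,q+m\}$. Thus $M_{I^*}$ is the intersection of an orthant with the kernel of a matrix of rank at most $p$. Each of its extreme rays is determined by its support, which has at most $p+1$ elements. For bounded $p$, all of them can be listed and tested in polynomial time.
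\end{proof}

\subsection{Convex quadratic problems}

\begin{theorem}\label{thm:hard}
Self-boundedness is coNP-complete for each of the following classes of quadratic problems with $C=\R^q_+$.
\begin{enumerate}[(a)]
\item $q=3$, the objectives are linear, and all constraints are linear except for one of the form $s^2\le u$, where $s$ and $u$ are variables.
\item $q=4$, the constraints are linear, and all objectives are linear except for one, which is the square of a variable.
\item There are no constraints, and $q$ is part of the input.
\end{enumerate}
Parts (a) and (b) remain true for every larger fixed $q$.
\end{theorem}

For (a) and (b), we need to represent the $2^\ell$ truth assignments of $\ell$ variables by weights in $\R^3$. For $t\in\R^\ell$, put $t_0:=0$ and
\begin{gather*}
\alpha_i(t):=t_i-t_{i-1},\qquad\beta_i(t):=2^i-1-t_i-t_{i-1},\qquad i=1,\dots,\ell,\\
w(t):=\Big(1,\ t_\ell,\ \sum_{i=1}^\ell(2^i-1)\alpha_i(t)\Big)^\T .
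\end{gather*}
These maps are affine. Let $G:=\{t\in\R^\ell\mid\alpha_i(t)\ge0,\ \beta_i(t)\ge0\ \ \forall i\}$. For $b\in\{0,1\}^\ell$, let $t^b$ be the unique point with $\alpha_i(t^b)=0$ if $b_i=0$ and $\beta_i(t^b)=0$ if $b_i=1$.

\begin{lemma}\label{lem:cube}
The set $G$ is a polytope with vertices $t^b$, $b\in\{0,1\}^\ell$, and $\alpha_i$, $\beta_i$ have no common zero on $G$. Moreover, there are distinct nonnegative integers $\theta_b$ such that
$$w^b:=w(t^b)=(1,\theta_b,\theta_b^2)^\T .$$
\end{lemma}

\begin{proof}
On $G$ we have $0\le t_i\le2^i-1$, and hence $\alpha_i+\beta_i=2^i-1-2t_{i-1}\ge1$. A vertex has at least $\ell$ tight inequalities, so it has exactly one from each pair and is of the form $t^b$. Conversely, induction on $i$ shows that the same bounds hold at every $t^b$. Thus $t^b$ lies in $G$ and is a vertex.

The coordinates of $t^b$ are integers, with $t^b_i<2^{i-1}$ if $b_i=0$ and $t_i^b\ge2^{i-1}$ if $b_i=1$. Hence $t_i^b$ determines $b_i$ and $t^b_{i-1}$, and $\theta_b:=t_\ell^b$ determines $b$. Finally,
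$$\sum_{i=1}^\ell\alpha_i(t)\beta_i(t)=\sum_{i=1}^\ell\big((2^i-1)\alpha_i(t)-t_i^2+t_{i-1}^2\big)=w_3(t)-t_\ell^2,$$
and the left-hand side vanishes at $t^b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Theorem~\ref{thm:upper}, only hardness has to be shown. Let $\Phi$ be a formula in conjunctive normal form with $\ell$ variables and $r\ge1$ clauses, each involving three distinct variables. Deciding unsatisfiability of such formulas is coNP-complete. In each part, we construct a problem that is self-bounded if and only if $\Phi$ is unsatisfiable.

\medskip\noindent\emph{Parts (a) and (b).}
Put $G_0:=G$. An assignment $b$ falsifies clause $j$ when three of its entries have prescribed values. Let $G_j$ be the face of $G$ given by the three corresponding equations $\alpha_i=0$ or $\beta_i=0$. Its vertices are the points $t^b$ for which $b$ falsifies clause $j$. For $j=0,\dots,r$, define
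$$K_j:=\{y\in\R^3\mid y^\T w(t)\ge0\ \ \forall t\in G_j\}=\{y\in\R^3\mid y^\T w^b\ge0\text{ whenever }t^b\in G_j\}.$$
By the affine Farkas lemma, $y\in K_j$ if and only if there is an identity of affine functions
$$y^\T w(\cdot)=\mu_0+\sum_i\mu_i\alpha_i(\cdot)+\sum_i\mu_i'\beta_i(\cdot)$$
in which all multipliers are nonnegative, except possibly those of the equations defining $G_j$. Comparing coefficients expresses membership in $K_j$ by a linear system of polynomial size, with the multipliers as auxiliary variables.

With $e=(1,0,0)^\T$, consider the problems
\begin{align}
&\text{minimize } y&&\text{subject to } y+se\in K_0,\quad y-ue\in K_1\cap\dots\cap K_r,\quad s^2\le u,\tag{A}\label{A}\\
&\text{minimize } (y,s^2)&&\text{subject to } y+se\in K_0,\quad y\in K_1\cap\dots\cap K_r.\tag{B}\label{B}
\end{align}
They have the forms required in (a) and (b), and the origin is feasible for both. Note that $e^\T w^b=1$ for all $b$, and that $\R^3_+\subseteq K_0\ne\R^3$.

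Suppose that $\Phi$ is unsatisfiable. Then $K_1\cap\dots\cap K_r=K_0$, so every feasible $y$ lies in $K_0$. Conversely, every $y\in K_0$ is feasible with $s=u=0$. The upper images are therefore the cones $K_0$ and $K_0\times\R_+$, and both problems are self-bounded.

Suppose now that $b$ satisfies $\Phi$. For $s\ge0$, let $y(s)\in\R^3$ be the coefficient vector of the polynomial
$$\theta\mapsto(s^2+s)(\theta-\theta_b)^2-s.$$
By Lemma~\ref{lem:cube},
$$y(s)^\T w^b=-s,\qquad y(s)^\T w^{b'}\ge s^2\quad\text{for all } b'\ne b.$$
Since $t^b$ lies in none of $G_1,\dots,G_r$, the point $(y(s),s,s^2)$ is feasible for \eqref{A}, and $(y(s),s)$ is feasible for \eqref{B}. Letting $s\to\infty$, we get $w^b\notin W$ for \eqref{A} and $(w^b,0)\notin W$ for \eqref{B}.

On the other hand, let $b'$ falsify the first clause and let $\varepsilon>0$. All feasible points of \eqref{A} and \eqref{B}, respectively, satisfy
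$$(w^b+\varepsilon w^{b'})^\T y\ge-s+\varepsilon s^2,\qquad (w^b)^\T y+\varepsilon s^2\ge-s+\varepsilon s^2 .$$
The right-hand side is at least $-1/(4\varepsilon)$. So $w^b+\varepsilon w^{b'}\in W$ for \eqref{A}, and $(w^b,\varepsilon)\in W$ for \eqref{B}. In both problems $W$ is not closed, and neither is self-bounded.

Adding an objective that is identically zero replaces $W\ne\{0\}$ by $W\times\R_+$. This does not affect closedness, and gives the statement for larger $q$.

\medskip\noindent\emph{Part (c).}
Take variables $s,u_1,\dots,u_\ell$, and put $u_{\ell+1}:=u_1$. For each clause $j$, take three further variables $v_{ji}$, indexed by the Boolean variables $i$ occurring in it. Eliminate one of the three through the relation $\sum_iv_{ji}=s$. For $\gamma\in\{0,1\}$, let $J(i,\gamma)$ be the set of clauses containing a literal of variable $i$ that is false when $b_i=\gamma$. The $2\ell$ objectives are
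$$f_{i\gamma}:=u_i-u_{i+1}-s+\sum_{j\in J(i,\gamma)}v_{ji}^2,\qquad i=1,\dots,\ell,\quad\gamma\in\{0,1\}.$$

A weighted sum can be bounded below only if the coefficients of all $u_i$ vanish. Hence $W$ is contained in
$$K:=\{w\in\R^{2\ell}_+\mid w_{i0}+w_{i1}\text{ does not depend on } i\}.$$
For $w\in K$, the weighted sum is a multiple of $s$ plus a nonnegative combination of the squares $v_{ji}^2$. Since $\sum_iv_{ji}^2\ge s^2/3$, it is bounded below whenever all three squares of some clause have positive coefficients. In particular, $W$ contains all strictly positive elements of $K$, and $\cl W=K$.

The cone $K$ is the cone over a cube. It is generated by the vectors $\chi^b$, $b\in\{0,1\}^\ell$, where $\chi^b_{i\gamma}=1$ if $\gamma=b_i$ and $\chi^b_{i\gamma}=0$ otherwise. The weighted sum for $\chi^b$ is $-\ell s$ plus the squares belonging to the literals that are false under $b$. If $b$ falsifies a clause, then $\chi^b\in W$ by the previous paragraph. If $b$ satisfies $\Phi$, set $v_{ji}=s$ for one true literal in each clause and $v_{ji}=0$ for the others. The weighted sum then equals $-\ell s$, so $\chi^b\notin W$. Proposition~\ref{prop:basic}(b) completes the proof.
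\end{proof}

\subsection{Semidefinite problems}

For semidefinite problems, $\P_\infty$ need not be polyhedral, and closedness of $W$ no longer implies self-boundedness; see Example~\ref{ex:closed}. We use Proposition~\ref{prop:basic}(a) instead. The upper bound rests on the repeated squaring technique, which is standard for unboundedness of semialgebraic sets; compare \cite{SS22}.

\begin{theorem}\label{thm:sdp}
Self-boundedness of semidefinite problems is $\forall\R$-complete. This remains true for $C=\R^q_+$.
\end{theorem}

\begin{proof}
We first prove membership. By strict feasibility and semidefinite duality \cite[Section 5.1]{KU24},
$$W=\{w\in C^+\mid\exists Y\succeq0:\ \tr(F_iY)+(Aw)_i=0,\ i=1,\dots,n\}.$$
Choose a rational $c\in\Int C$ by linear programming, and let
\begin{align*}
T_1&:=\{\tau\in\R\mid\exists x\in\X:\ -\tau c-f(x)\in C\},\\
T_2&:=\{\tau\in\R\mid\exists x\in\X,\ \exists w\in W\cap B_1:\ w^\T f(x)\le-\tau\}.
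\end{align*}
The set $T_1$ is unbounded above if and only if the convex set $f(\X)+C$ equals $\R^q$, which is equivalent to $\P=\R^q$. By Proposition~\ref{prop:basic}(a), the problem fails to be self-bounded exactly when $T_1\cup T_2$ is unbounded above. Writing each positive semidefinite matrix as $HH^\T$ describes this union by an existential formula of polynomial length in polynomials of degree at most two. The threshold in (R2) is defined by polynomially many equations $\sigma_0=2$, $\sigma_{i+1}=\sigma_i^2$. Thus failure of self-boundedness is in $\exists\R$.

For hardness, take polynomials as in (R1), in variables $\xi_1,\dots,\xi_\ell$. Homogenize them to degree two with a variable $\xi_0$, and add the form $\xi_0^2-\xi_1^2-\dots-\xi_{\ell+1}^2$. We obtain quadratic forms with matrices $Q_1,\dots,Q_r\in S^d$, $d=\ell+2$. They have a nontrivial common zero if and only if the given polynomials have a common zero in $B_1$. The set
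$$\Sigma:=\{Y\succeq0\mid\tr Y\le1,\ \tr(Q_iY)=0,\ i=1,\dots,r\}$$
is compact and convex and contains $0$. For $Y\in\Sigma$ we have $\norm Y\le\tr Y\le1$, and $\norm Y=1$ holds exactly when $Y=\xi\xi^\T$ for a unit vector $\xi$. So the forms have a nontrivial common zero if and only if $\max_{Y\in\Sigma}\norm Y=1$.

We use the objective space $\R\times S^d$ and the ordering cone with dual
$$C^+=\{(w_0,Y)\mid w_0\ge0,\ w_0+Y_{ij}\ge0\text{ for } i\le j\}.$$
This cone is rational and simplicial, and it contains $\{1\}\times\Sigma$. Taking inner products with its generators is a linear isomorphism of the objective space that maps $C$ onto $\R^q_+$ and preserves self-boundedness. In the variables $s,u,v\in\R$, $\eta\in\R^r$ and $U,H\in S^d$, consider
\begin{align*}
\text{minimize }\quad&\Big(u-s+v,\ \ U+H-v\,\mathrm{Id}+\sum_i\eta_iQ_i\Big)\\
\text{subject to }\quad&s^2\le u,\quad\norm U\le u,\quad v\ge0,\quad H\succeq0 .
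\end{align*}
By Schur complements, the constraints form a rational block diagonal matrix inequality of polynomial size. It is strictly feasible at $s=0$, $u=v=1$, $U=0$, $H=\mathrm{Id}$.

The weighted sum for $(w_0,Y)\in C^+$ is
$$\big[w_0(u-s)+\tr(YU)\big]+\Big[v(w_0-\tr Y)+\tr(YH)+\sum_i\eta_i\tr(Q_iY)\Big],$$
and the two brackets can be minimized independently. The second is bounded below if and only if $Y\in w_0\Sigma$, and its minimum is then zero. For $w_0=1$ and $Y\in\Sigma$, minimizing the first bracket over $U$ and $u$ leaves $(1-\norm Y)s^2-s$. Consequently,
$$W=\cone\{(1,Y)\mid Y\in\Sigma,\ \norm Y<1\},\qquad\varphi(1,Y)=-\frac1{4(1-\norm Y)}\quad\text{for }(1,Y)\in W.$$

If $\max_{Y\in\Sigma}\norm Y<1$, then $\varphi$ is bounded below on $W\cap B_1$, and the problem is self-bounded. If some $Y\in\Sigma$ has norm one, then $(1,tY)\in W$ for $0\le t<1$, but $(1,Y)\notin W$. Hence $W$ is not closed, and the problem is not self-bounded.
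\end{proof}

The number of objectives grows in this reduction. We do not determine the exact complexity for semidefinite problems with fixed $q$.

\section{Examples}\label{sect:examples}

The two examples in this section explain where our results differ from statements in the literature. None of those statements was used above.

\begin{example}\label{ex:quad}
According to \cite[Proposition 5.1]{KU24}, a convex quadratic problem is bounded if it has a nonlinear constraint, or if the Hessians of its objectives are linearly independent. The first claim would exclude Theorem~\ref{thm:hard}(a). However, minimizing $(x_1,x_2)$ with respect to $\R^2_+$ subject to $x_1^2\le x_2$ gives
$$W=\{w\in\R^2_+\mid w_2>0\}\cup\{0\}.$$
This problem is not even self-bounded. The unconstrained problem with $f(x)=(x_1^2+x_2,\,x_2^2)$ has the same set $W$ and linearly independent Hessians.

Similarly, \cite[Proposition 5.2]{KU24} asserts that $\P_\infty^+=\R^q_+$ for every nonlinear quadratic problem with $C=\R^q_+$. For the unconstrained problem with $f(x)=(x_1,-x_1,x_2^2)$, we have $\P_\infty^+=\{w\in\R^3_+\mid w_1=w_2\}$.

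In each case the reason is the same. The formula for $W$ used there treats every Lagrangian with a nonzero positive semidefinite Hessian as bounded below. By Lemma~\ref{lem:poly}(c), the linear part must also lie in the range of the Hessian. Formula \eqref{eq:W} and Proposition~\ref{prop:cone} include this condition.
\end{example}

\begin{example}\label{ex:closed}
By \cite[Theorem 4.14]{Ulus18}, recalled in \cite[Proposition 4.1]{KU24}, any CVOP with closed $W\ne\{0\}$ would be self-bounded. Theorem~\ref{thm:structure} confirms this for polynomial problems with a polyhedral ordering cone. In general it fails, already in dimension three.

Take the objective space $S^2$, the ordering cone $C=S^2_+$, the feasible set $\X=\R^2$ and
$$f(x)=xx^\T+\begin{pmatrix}0&x_2\\x_2&x_1^2\end{pmatrix}.$$
For a weight $Y\succeq0$, the weighted sum is the convex function
$$x^\T Yx+Y_{22}x_1^2+2Y_{12}x_2 .$$
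If $Y_{22}>0$, its quadratic part is positive definite. If $Y_{22}=0$, then $Y_{12}=0$, and it equals $Y_{11}x_1^2$. Hence $W=C^+$ is closed, and every weighted sum even attains its minimum. For
$$Y=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad x=(t^{-2},-t^{-3})^\T,\qquad0<t\le1,$$
the weighted sum equals $-t^{-2}$, while $\norm Y\le2$. By Proposition~\ref{prop:basic}(a), the problem is not self-bounded.

The same upper image arises from the strictly feasible semidefinite problem
$$\text{minimize }\ U+\begin{pmatrix}0&x_2\\x_2&u\end{pmatrix}\quad\text{subject to }\ \begin{pmatrix}1&x^\T\\x&U\end{pmatrix}\succeq0,\quad\begin{pmatrix}1&x_1\\x_1&u\end{pmatrix}\succeq0,$$
with any simplicial ordering cone contained in $S^2_+$. After a linear change of coordinates, the criterion thus also fails for a semidefinite problem with $C=\R^3_+$.
\end{example}

\end{document}
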